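# Sharp Resolution Thresholds for Cross Mapping in Weakly Coupled Chaotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether cross maps between delay reconstructions exist reveals at most the transitive closure of an interaction graph. We determine what cross mapping reveals at each finite resolution when the coupling is weak. The nodes are mixing hyperbolic attractors of maps or flows, or classical Lorenz systems, and the smooth pairwise couplings and scalar observations are generic. Let $w_{ij}$ be the largest product of coupling strengths along a path from node $j$ to node $i$. If the Gaussian measurement noise at $i$ is below a small multiple of $w_{ij}$, then a fixed number of readings of $i$ recover the signal of $j$. If it is above a large multiple, then even the bi-infinite record of $i$ is nearly independent of the state of $j$. The same threshold governs Lipschitz cross maps on noiseless data. It can therefore be estimated from Lebesgue almost every trajectory near the attractor. When the strengths are of similar order, this recovers the interaction graph itself, including the edges inside strongly connected components. For volume-preserving Anosov maps with polynomially related strengths and independently sampled libraries, we also find the exact order of the library length at which convergent cross-mapping begins to converge.

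**Key words.** state space reconstruction, Takens' theorem, convergent cross-mapping, interaction graph, measurement noise, entropy, Lorenz attractor

**AMS subject classifications.** 37C20, 37C40, 37A35, 37M10

## 1. Introduction

A basic aim of time series analysis is to learn which parts of a system act on which others. For deterministic systems, a widely used tool is the convergent cross-mapping (CCM) of Sugihara et al. [28], which is intended for weak to moderate coupling. Takens' theorem [29] suggests that the delay vectors of a driven variable encode the state of its driver. CCM infers driving when estimates made from these vectors become accurate as the library of data grows.

Cummins, Gedeon, and Spendlove [10] gave this idea a mathematical framework. They assume that the individual observations are generic and that different subsystems have distinguishable dynamics, a condition they call full resolution. They show that testing for continuous maps between reconstructions then yields the transitive closure of the interaction graph. They conclude that reconstruction methods cannot separate direct from indirect drivers, nor see inside a strongly connected component. For a strongly connected network, the output is the complete graph.

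That theory describes infinitely fine resolution. It does not say how much noise a link tolerates, how much data it needs, or what is seen before the limit is reached. We answer these questions for weakly coupled chaotic nodes, and find that finite resolutions contain the information that the limit loses.

Let $w_{ij}$ be the largest product of coupling strengths along a directed path from $j$ to $i$. For generic smooth pairwise couplings and observations, and for sufficiently small strengths, we prove the following.

1. Seen from most base points, the reconstruction from node $i$ is bi-Lipschitz to the product of the node spaces with the $j$th factor scaled by $w_{ij}$. The constants do not depend on the strengths (Theorem 3.1).

2. Suppose the nodes are mixing hyperbolic attractors, or are all classical Lorenz systems. Then $w_{ij}$ is, up to constant factors, the noise level at which the signal of $j$ ceases to be recoverable from the record of $i$. Above this level every estimator fails, whatever the length of its window (Theorem 5.4).

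3. For the same nodes, every $w_{ij}$ can be estimated up to a constant factor from one typical trajectory, with no assumption of full resolution. If the strengths are of similar order, pairwise cross mapping returns the interaction graph exactly (Theorem 5.5).

4. Suppose the nodes are volume-preserving Anosov maps of dimensions $d_l$, the strengths are polynomially related, and the library is sampled independently. Then CCM converges when the library length is much larger than $\prod_l\max(1,w_{il}/w_{ij})^{d_l}$, and fails when it is much smaller (Theorem 6.1).

The negative half of the second statement is the main point. A chaotic node amplifies an arbitrarily small input to order one, and a long record allows noise to be averaged. One might therefore expect long windows to overcome any noise, and for a quasiperiodic driver they can. We show by an entropy argument that for the chaotic drivers above they cannot.

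The closest earlier work is that of Harnack, Laminski, and Pawelzik [14]. They proposed the expansion of a cross map as a measure of influence. For a chain of three logistic maps they computed that it is dominated by the inverse product of the strengths, and they suggested that it controls the speed of CCM. Distance preservation by cross maps is studied in [24], and the conditioning of network observation in [13]. The effects of noise and of indirect links have been examined numerically in [23, 31, 21]. Weakly coupled networks have also been reconstructed by model fitting [11].

On the rigorous side, Stark [27] and Joly [16] proved qualitative reconstruction and observability results for forced systems and networks. Restricting to typical base points follows the probabilistic Takens theorem [2]. Lalley [17] showed that Gaussian noise can prevent exact recovery of a hyperbolic orbit. Our entropy argument combines the counting in Ruelle's inequality [26] with the principle, going back to Berg [3], that additivity of entropy forces independence from a K-system. We know of no earlier proof of matching upper and lower thresholds for cross mapping.

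Section 2 introduces the path weights, and section 3 gives the metric embedding theorem. Section 4 proves the impossibility result. Section 5 combines the two and presents an algorithm, and section 6 treats library length. The transversality argument is in the appendix.

## 2. Weighted interaction graphs

### 2.1. Preliminaries

There are $n\ge2$ nodes. Node $l$ has state $x_l\in M_l=\mathbb R^{d_l}/\mathbb Z^{d_l}$, and $|x_l-y_l|$ is the flat distance. Put $M=\prod M_l$ and $d=\sum d_l$. A differential equation on a bounded region of Euclidean space fits this setting after a cutoff and a rescaling.

Fix a set $E$ of directed edges $j\to l$ with $j\ne l$, and consider

$$\mathcal Dx_l=f_l(x_l)+\sum_{j\to l}\varepsilon_{lj}\,g_{lj}(x_l,x_j).\tag{1}$$

For flows, $\mathcal Dx=\dot x$ and $f_l$ is a vector field. For maps, $\mathcal Dx(t)=x(t+1)$ and $f_l$ is a diffeomorphism. All functions are $C^\infty$. The strengths $\varepsilon_{lj}$ lie in $[0,1]$, and $|\varepsilon|$ is the largest of them. The *interaction graph* $\mathcal{IG}$ consists of the edges with $\varepsilon_{lj}>0$.

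Let $F=F_\varepsilon$ be the time-one map of (1), which is a diffeomorphism for small $|\varepsilon|$. Let $T_l$ be the time-one map of the isolated node $l$. Node $i$ is observed through a function $\varphi_i:M_i\to\mathbb R$, and its delay map is

$$\Phi_i(x)=\big(\varphi_i(x_i(0)),\dots,\varphi_i(x_i(m-1))\big).$$

The $f_l$ are fixed throughout. Genericity refers to the Fréchet space $\mathcal G$ of all $\gamma=((g_{lj}),(\varphi_l))$. A Borel set $\mathcal G_0\subset\mathcal G$ is *prevalent* if there is a compactly supported random element $\zeta$ such that, for each $\gamma$, almost surely $\gamma+\zeta\in\mathcal G_0$ [15]. Prevalent sets are dense.

In arguments with sequences we suppress the index and write $a\ll b$ for $a/b\to0$.

### 2.2. Path weights

**Definition 2.1.** *The path weight $w_{ij}$ is the maximum, over directed paths from $j$ to $i$, of the product of the strengths on the path. We set $w_{ii}=1$, and $w_{ij}=0$ if there is no path. The pseudometric of node $i$ is*
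$$\rho_i(x,y)=\max_j\,w_{ij}|x_j-y_j|.$$

The transitive closure of $\mathcal{IG}$ records only which $w_{ij}$ are positive. If every edge has the same strength $\varepsilon$, then $w_{ij}=\varepsilon^{\operatorname{dist}(j,i)}$. Removing a cycle from a walk cannot decrease its product, so

$$w_{il}\,\varepsilon_{lj}\le w_{ij}.\tag{2}$$

**Lemma 2.2.** *For $0\le t\le m$ we have $\rho_i(x(t),y(t))\le C\rho_i(x,y)$, both on $M$ and on its universal cover. Hence $|\Phi_i(x)-\Phi_i(y)|\le C\rho_i(x,y)$. The constant is independent of $\varepsilon$ and locally uniform in $\gamma$.*

*Proof.* The derivative of the right side of (1) has bounded diagonal blocks, and its $(l,j)$ block is $O(\varepsilon_{lj})$. By (2), it is uniformly bounded with respect to the seminorm $\max_lw_{il}|v_l|$. Apply Gronwall's inequality for flows, or iterate for maps. ∎

## 3. A metric extension of Takens' theorem

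For each $i$, choose a set $W_i\ni i$ of nodes that we wish to reconstruct from $i$. We assume from now on that

$$m>\sum_{l\in W_i}d_l+\#\{\text{edges of }E\text{ with both ends in }W_i\}\qquad\text{for all }i.\tag{3}$$

Put $\bar w_i=\max_{l\notin W_i}w_{il}$, with $\max\emptyset=0$. If $W_i$ contains every node, then $\bar w_i=0$. Smaller sets $W_i$ allow fewer delays.

Call $x\in M$ *aperiodic* if no $x_l$ is a fixed or periodic point of the isolated node dynamics.

**Theorem 3.1.** *Let $\mu_0$ be a probability measure carried by the aperiodic points. There is a prevalent $G_\delta$ set $\mathcal G_0\subset\mathcal G$ with the following property. For $\gamma\in\mathcal G_0$ and $\eta>0$, there are constants $C,\varepsilon_0>0$ and an open set $O$ with $\mu_0(O)>1-\eta$ such that*

$$C^{-1}\rho_i(x,y)-\bar w_i\ \le\ |\Phi_i(x)-\Phi_i(y)|\ \le\ C\rho_i(x,y)\tag{4}$$

*for all $i$, all $|\varepsilon|\le\varepsilon_0$, all $x\in O$, and all $y\in M$.*

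No relation among the strengths is assumed. We must therefore exclude cancellation between signals that arrive along different paths, at all relative scales. We first describe the possible limits of such a cancellation.

### 3.1. Cascades

Fix $i$, $x$, and $\gamma$. In the next definition, $x_l(t)$ and $y_l(t)$ are orbits of the isolated nodes.

**Definition 3.2.** *A cascade consists of*

- *disjoint sets $V_0,V_1\subset W_i$ with $i\in V_0\cup V_1$;*
- *an acyclic set $E'\subset E$ of edges from $V_0\cup V_1$ to $V_0$, along which every node of $V_0\cup V_1$ reaches $i$;*
- *vectors $v_l(0)\in\mathbb R^{d_l}$ for $l\in V_0$, points $y_l\in M_l$ for $l\in V_1$, and numbers $a_{lj}>0$ for the edges of $E'$.*

*For a function $\psi$ on $M_j$, put*
$$\Delta_j[\psi](t)=\begin{cases}D\psi(x_j(t))\,v_j(t),&j\in V_0,\\ \psi(y_j(t))-\psi(x_j(t)),&j\in V_1,\end{cases}$$
*where the $v_l$ solve the linear system*
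$$\mathcal Dv_l=Df_l(x_l(t))\,v_l+\sum_{(j\to l)\in E'}a_{lj}\,\Delta_j[g_{lj}(x_l(t),\cdot)](t).\tag{5}$$

*A node $l\in V_0$ is active at time $t$ if $v_l(t)\neq0$, and a node $l\in V_1$ is active if $y_l(t)\ne x_l(t)$. The cascade is silent if some node is active at time $0$ but $\Delta_i[\varphi_i](t)=0$ for $t=0,\dots,m-1$.*

Let $\mathcal O_i\subset M\times\mathcal G$ be the set of pairs $(x,\gamma)$ having a neighborhood on which the lower bound in (4) holds, for all $y$, with one choice of $C$ and $\varepsilon_0$. This set is open.

**Lemma 3.3.** *If $(x,\gamma)\notin\mathcal O_i$, then $(x,\gamma)$ has a silent cascade.*

*Proof.* There is a sequence of base points tending to $x$, functions tending to $\gamma$, strengths tending to $0$, and points $y$, along which $\rho=\rho_i(x,y)$ is positive and
$$|\Phi_i(x)-\Phi_i(y)|+\bar w_i\ll\rho.$$
Choose lifts that realize the initial distances, and put
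$$\kappa_l=w_{il}/\rho,\qquad u_l(t)=\kappa_l\big(y_l(t)-x_l(t)\big),\qquad b_{lj}=\varepsilon_{lj}w_{il}/w_{ij},$$
with $b_{lj}=0$ when $w_{ij}=0$. By (2), $b_{lj}\in[0,1]$ and $\varepsilon_{lj}\kappa_l=b_{lj}\kappa_j$. We have $\max_l|u_l(0)|=1$, and the $u_l$ are bounded on $[0,m]$ by Lemma 2.2.

Pass to a subsequence along which $y$, the $u_l(0)$, the $b_{lj}$, and the $\kappa_l\in[0,\infty]$ converge. Let $V_0$ be the set of nodes with $\kappa_l\to\infty$, and let $V_1$ be the set where the limit is finite and positive. Both lie in $W_i$, since $\bar w_i\ll\rho$. Their union contains $i$, since $\rho$ is bounded. It also contains any node with $|u_l(0)|\to1$.

Equation (1) gives
$$\mathcal Du_l=\kappa_l\big(f_l(y_l)-f_l(x_l)\big)+\sum_{j\to l}b_{lj}\kappa_j\big(g_{lj}(x_l,y_j)-g_{lj}(x_l,x_j)\big)+O(|\varepsilon|).$$
The terms with $\kappa_j\to0$ vanish in the limit. For $l\in V_0$ we have $y_l-x_l\to0$. Using the Arzelà–Ascoli theorem in the case of flows, we may assume that $u_l\to v_l$ for these $l$.

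The limits solve (5), where $E'$ consists of the edges from $V_0\cup V_1$ to $V_0$ with $\lim b_{lj}>0$. The coefficients are $a_{lj}=\lim b_{lj}$ for $j\in V_0$ and $a_{lj}=\lim b_{lj}\kappa_j$ for $j\in V_1$.

Around a cycle, the product of the $b_{lj}$ equals the product of the strengths, which tends to zero. So $E'$ is acyclic. Now let $j\in V_0\cup V_1$ with $j\neq i$. Along a subsequence, a strongest path from $j$ to $i$ begins with a fixed edge $j\to l$. Then $b_{lj}=1$ and $\kappa_l=\kappa_j/\varepsilon_{lj}\to\infty$, so this edge belongs to $E'$. By acyclicity, following such edges leads to $i$.

We have constructed a cascade with a node that is active at time $0$. It is silent because $\kappa_i|\Phi_i(x)-\Phi_i(y)|\to0$. ∎

### 3.2. Genericity

Let $(e_p)$ be a dense sequence in $\mathcal G$. Choose $c_p>0$ so small that $\sum c_p\zeta_pe_p$ converges uniformly for $\zeta_p\in[-1,1]$. Let $\zeta$ be this sum with independent uniform coefficients $\zeta_p$.

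**Lemma 3.4.** *For each $i$, each aperiodic $x$, and each $\gamma$, almost surely $(x,\gamma+\zeta)$ has no silent cascade.*

The proof is in Appendix A.

*Proof of Theorem 3.1.* Put $\mathcal O^\gamma=\{x:(x,\gamma)\in\bigcap_i\mathcal O_i\}$ and $\mathcal G_0=\{\gamma:\mu_0(\mathcal O^\gamma)=1\}$. The function $\gamma\mapsto\mu_0(\mathcal O^\gamma)$ is lower semicontinuous, so $\mathcal G_0$ is a $G_\delta$. It is prevalent by Lemmas 3.3 and 3.4 and Fubini's theorem.

For $\gamma\in\mathcal G_0$, take a compact subset of $\mathcal O^\gamma$ of measure greater than $1-\eta$. Cover it by finitely many open sets on which the lower bound is uniform, and let $O$ be their union. The upper bound is Lemma 2.2. ∎

## 4. Loss of information above the path weight

### 4.1. Entropy theorems

We write $H$ for the entropy of a finite partition and $h$ for Kolmogorov–Sinai entropy. For a matrix $A$, let $\mathcal N(A)$ be the product of its singular values that exceed $1$. For a $T_l$-invariant measure $\nu$, the integrated sum of the positive Lyapunov exponents is
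$$\lambda^+(\nu)=\lim_{q\to\infty}\frac1q\int\log\mathcal N(DT_l^q)\,d\nu.$$
Ruelle's inequality [26] states that $h(\nu)\le\lambda^+(\nu)$.

A system $(T,\nu)$ has the *K-property* if every finite partition $\beta$ has trivial tail. In that case
$$h(T^p,\beta)\to H(\beta)\qquad(p\to\infty),\tag{6}$$
because $h(T^p,\beta)\ge H(\beta\mid\bigvee_{t\ge p}T^{-t}\beta)$.

We also use the uniform vanishing of tail entropy in $C^\infty$-bounded families [32, 8, 7]. Together with Bowen's inequality [4], it gives the following.

**Theorem 4.1 (Yomdin, Buzzi, Bowen).** *For each $\eta>0$ there is $r>0$ such that $h(\mu)\le h(F_\varepsilon,\alpha)+\eta$ for all small $|\varepsilon|$, all $F_\varepsilon$-invariant $\mu$, and all finite partitions $\alpha$ of diameter less than $r$. In particular, $h(\mu)$ is upper semicontinuous in $(\varepsilon,\mu)$.*

### 4.2. Asymptotic independence

Draw $x$ from an invariant measure $\mu$. The *record* of node $l$ at noise level $\delta_l>0$ is
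$$Y_l(t)=\varphi_l(x_l(t))+\delta_l\,\xi_l(t),\qquad t\in\mathbb Z,$$
where the $\xi_l(t)$ are independent standard Gaussians, independent of $x$. The next theorem needs neither genericity nor hyperbolicity.

**Theorem 4.2.** *Let $\varepsilon\to0$ along a sequence. Let $\mu$ be $F_\varepsilon$-invariant measures whose marginals converge to measures $\mu_l$, and assume*
$$\liminf h(\mu)\ge\sum_l\lambda^+(\mu_l).\tag{7}$$
*Suppose that $(T_j,\mu_j)$ has the K-property and that $w_{lj}\ll\delta_l$ for all $l\ne j$.*

*Then there are finite partitions $P$ of $M$, whose atoms have diameter $o(\min(\delta_l,1))$ in each coordinate $l\neq j$, with the following property. Let $\mathcal Z$ be generated by the bi-infinite $P$-itinerary of $x$ and all the $Y_l(t)$ with $l\ne j$ and $t\in\mathbb Z$. For every continuous $\psi$,*
$$\Big\|\,\mathbb E[\psi(x_j)\mid\mathcal Z]-\int\psi\,d\mu_j\Big\|_{L^2}\to0.$$

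*Proof.* We show that the entropy of $P$ is accounted for by the nodes other than $j$. By (7), node $j$ then keeps all of its entropy when $\mathcal Z$ is known. The K-property turns this into independence.

*Step 1: Scales.* Choose $\Gamma\to\infty$ so slowly that $\Gamma|\varepsilon|\le1$ and $\Gamma^nw_{lj}\ll\min(\delta_l,1)$ for all $l\ne j$. Choose $\sigma>0$ with $\Gamma\sigma\ll\min(\delta_l,1)$ for all $l\ne j$.

Set $s_j=1$. For $l\ne j$, let $s_l$ be the larger of $\sigma$ and the path weight from $j$ to $l$ computed with the strengths $\Gamma\varepsilon$. Then, for $l\neq j$,
$$\varepsilon_{lk}s_k\le s_l/\Gamma,\qquad \Gamma s_l\ll\min(\delta_l,1).\tag{8}$$

Let $Q$ be a product grid partition that cuts each $M_l$, $l\ne j$, into cubes of side between $s_l/2$ and $s_l$, and does not cut $M_j$. Define $P$ in the same way with $\Gamma s_l$ in place of $s_l$.

The *wall zone* of $P$ is the set of points that, in some coordinate $l\ne j$, lie within $\sqrt\Gamma s_l$ of a face of a cube. By averaging over translations, we can position the grid of $P$ so that its wall zone has $\mu$-measure $O(\Gamma^{-1/2})$.

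*Step 2: The entropy of $P$.* Fix an integer $q\ge1$. For $x,y$ in one atom of $Q$, put $u_l=(y_l-x_l)/s_l$ for $l\ne j$. By (8),
$$\mathcal Du_l=\frac{f_l(y_l)-f_l(x_l)}{s_l}+O\Big(\frac{1+\max_{k\neq j}|u_k|}{\Gamma}\Big).$$
Here the input from $j$ is estimated using only the boundedness of $g_{lj}$. It follows that the $u_l$ are bounded on $[0,q]$ and that, uniformly,
$$u_l(q)=DT_l^q(x_l)\,u_l(0)+o(1).$$
Hence the image under $F^q$ of the atom containing $x$ meets at most $C_d\prod_{l\ne j}\mathcal N(DT_l^q(x_l))$ atoms of $Q$, where $C_d$ depends only on $d$. Therefore
$$h(F^q,Q)\le H(F^{-q}Q\mid Q)\le\log C_d+\sum_{l\ne j}\int\log\mathcal N(DT_l^q)\,d\mu_l+o(1).$$

For $0\le t<q$, the image under $F^t$ of an atom of $Q$ has diameter $O(s_l)$ in each coordinate $l\neq j$. It meets at most $2^d$ atoms of $P$, and it meets only one unless it lies in the wall zone. So $H(F^{-t}P\mid Q)\to0$, and
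$$q\,h(F,P)=h\Big(F^q,\bigvee_{t=0}^{q-1}F^{-t}P\Big)\le h(F^q,Q)+o(1).$$
The partition $P$ does not depend on $q$. Letting $q\to\infty$ gives
$$\limsup h(F,P)\le\sum_{l\ne j}\lambda^+(\mu_l).\tag{9}$$

*Step 3: The remaining entropy.* Fix $\eta>0$ and a finite partition $\beta$ of $M_j$ with $\mu_j$-null boundaries. Choose a product partition of $M$ that is fine enough for Theorem 4.1 and whose $l$th factor has $\mu_l$-null boundaries. Write it as $\alpha\vee\alpha'$, where $\alpha$ is the $j$th factor. We may assume that $\alpha$ refines $\beta$.

The atoms of $P$ shrink in all coordinates $l\ne j$, and the marginals converge, so $H(\alpha'\mid P)\to0$. Thus $h(F,\alpha\vee P)\ge h(\mu)-\eta-o(1)$. By (7), (9), and Ruelle's inequality,
$$h(F,\alpha\vee P)-h(F,P)\ge h(\mu_j)-\eta-o(1).\tag{10}$$

*Step 4: The records.* Extend $F$ by the shift on the noise, and let a superscript $N$ denote the join over the times $0,\dots,N-1$. The $P$-itinerary determines each $\varphi_l(x_l(t))$, $l\neq j$, up to $O(\Gamma s_l)$. Compare the law of the records given $x$ with the Gaussian law centered at these approximations. Mutual information is at most the mean relative entropy to any reference law, so
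$$I\big(x;Y(0),\dots,Y(N-1)\mid P^N\big)\le CN\sum_{l\ne j}(\Gamma s_l/\delta_l)^2,$$
where $Y=(Y_l)_{l\neq j}$. By (8), the right side is $N\cdot o(1)$.

Let $\omega$ be any finite partition that is measurable with respect to $Y(0)$. The last bound and (10) give
$$h(F,\alpha\vee P\vee\omega)-h(F,P\vee\omega)\ge h(\mu_j)-\eta-o(1),$$
uniformly in $\omega$. The left side equals $\inf_NN^{-1}H(\alpha^N\mid\mathcal Z_\omega)$, where $\mathcal Z_\omega$ is generated by the bi-infinite $(P\vee\omega)$-itinerary. Refine $\omega$ so that $\mathcal Z_\omega$ increases to $\mathcal Z$. By martingale convergence,
$$H(\alpha^N\mid\mathcal Z)\ge N\big(h(\mu_j)-\eta-o(1)\big)\qquad\text{for every }N.\tag{11}$$

*Step 5: Independence.* Fix $p$ and $N$, and put $B=\bigvee_{t=0}^{N-1}F^{-pt}\beta$. The partition $\alpha^{pN}$ refines $B$, and $\mathcal Z$ is invariant. Hence
$$H(\alpha^{pN}\mid\mathcal Z)\le N\,H(\beta\mid\mathcal Z)+H(\alpha^{pN})-H(B).$$
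Along our sequence, the last two entropies converge to their values for $(T_j,\mu_j)$, because the boundaries are null. Insert (11), take the lower limit, divide by $N$, and let $N\to\infty$. This gives
$$p\,(h(\mu_j)-\eta)\le\liminf H(\beta\mid\mathcal Z)+p\,h(\mu_j)-h(T_j^p,\beta).$$
Let $\eta\to0$ and then $p\to\infty$. By (6), $\liminf H(\beta\mid\mathcal Z)\ge H_{\mu_j}(\beta)$.

Thus the mutual information of $\beta$ and $\mathcal Z$ tends to zero. By Pinsker's inequality, the conditional probabilities of the atoms of $\beta$ given $\mathcal Z$ converge in $L^1$ to their $\mu_j$-measures. They are bounded, so they also converge in $L^2$. To finish, approximate $\psi$ uniformly by functions that are constant on the atoms of such partitions. ∎

*Remark.* The K-property cannot be dropped. Let $x_j$ rotate by an irrational angle $\omega$, let $x_i(t+1)=x_i/2+\varepsilon\cos2\pi x_j$ near $x_i=0$, and observe $x_i$. All the other hypotheses hold on the attractor when $\delta_i\gg\varepsilon$. Yet the Fourier coefficient of the record at frequency $\omega$ determines $x_j(0)$ at every noise level.

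## 5. Thresholds on attractors

We now impose three conditions. They concern only the isolated nodes.

**A1** Each $T_l$ has an open set $U_l$ with $T_l(\overline{U_l})\subset U_l$. Its maximal invariant set $\Lambda_l$ carries a continuous invariant splitting $E_l^-\oplus E_l^+$. There are constants $C$ and $0<a<b$, common to all nodes, such that $\|DT_l^k|E_l^-\|\le Ca^k$ and $\|DT_l^{-k}|E_l^+\|\le Cb^{-k}$ for $k\ge0$.

**A2** With $J_l=\log|\det DT_l|E_l^+|$, every $T_l$-invariant probability measure $\nu$ on $\Lambda_l$ satisfies $h(\nu)\le\int J_l\,d\nu$. Equality holds for exactly one measure $\mu_l$.

**A3** The system $(T_l,\mu_l)$ has the K-property, and $h(\mu_l)=\lambda^+(\mu_l)>0$.

**Proposition 5.1.** *Conditions A1–A3 hold if every node has a topologically mixing hyperbolic attractor other than a point. They also hold if every node is the Lorenz system with parameters $10$, $28$, $8/3$.*

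*Proof.* For flows, it suffices to check A2 on flow-invariant measures, provided that $\mu_l$ is mixing. Indeed, averaging a $T_l$-invariant $\nu$ along the flow changes neither $h(\nu)$ nor $\int J_l\,d\nu$. If the average is the $T_l$-ergodic measure $\mu_l$, then $\nu=\mu_l$.

For a hyperbolic attractor, let $E_l^-$ be the stable bundle. Let $E_l^+$ be the unstable bundle, together with the flow direction in continuous time, and take $b=1$. The Sinai–Ruelle–Bowen (SRB) measure is the unique equilibrium state of $-J_l$, the pressure is zero, and the measure is Bernoulli [5, 6, 25].

The Lorenz attractor is singular hyperbolic [30, 1]. That is, it has a dominated splitting into a contracted line $E_l^-$ and a plane $E_l^+$ that contains the flow direction and in which area expands. The divergence is $-41/3$, so we may take $a=e^{-41/3}$. The smaller exponent on $E_l^+$ is $-8/3$ for the point mass at the origin, and is $0$ for every other ergodic measure. By the uniform form of the subadditive ergodic theorem [18], we may take $b=e^{-3}$.

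At the origin, $h=0<J_l$. For the other ergodic measures, $\int J_l\,d\nu=\lambda^+(\nu)\ge h(\nu)$, with equality exactly for SRB measures [19, 20]. The SRB measure is unique [1] and Bernoulli [22]. ∎

### 5.1. Typical measures

Put $U=\prod U_l$ and $\mu_0=\bigotimes\mu_l$. By A3, $\mu_0$ is carried by aperiodic points. From now on, $\mathcal G_0$ is the set given by Theorem 3.1 for this measure.

By A1, the splitting $(\bigoplus E_l^-)\oplus(\bigoplus E_l^+)$ is dominated. For small $|\varepsilon|$, the set $U$ is still trapping, and the splitting continues to its maximal invariant set $\Lambda_\varepsilon$. The continuation $E_\varepsilon^+(x)$ is continuous in $(\varepsilon,x)$. Let $\mathcal M_\varepsilon$ be the set of invariant probability measures on $\Lambda_\varepsilon$ with
$$h(\mu)\ge\int\log\big|\det DF_\varepsilon|E_\varepsilon^+\big|\,d\mu.\tag{12}$$

**Theorem 5.2 (Crovisier, Yang, and Zhang [9]).** *Let a compact invariant set of a $C^1$ diffeomorphism have a dominated splitting $E^-\oplus E^+$. For Lebesgue almost every point whose $\omega$-limit set lies in this set, every limit of the empirical measures has entropy at least the integral of the log-Jacobian along $E^+$.*

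So, for almost every $x\in U$, all limits of the empirical measures belong to $\mathcal M_\varepsilon$. We will not need the coupled system to have a physical measure.

**Lemma 5.3.** *Assume A1–A3. If $\varepsilon\to0$ and $\mu\in\mathcal M_\varepsilon$, then (7) holds and $\mu\to\mu_0$.*

*Proof.* Pass to a subsequence with $\mu\to\nu$, and let $\nu_l$ be the marginals of $\nu$. They are $T_l$-invariant and carried by $\Lambda_l$. By (12), Theorem 4.1, and A2,
$$\sum_l\int J_l\,d\nu_l\le\liminf h(\mu)\le h(\nu)\le\sum_lh(\nu_l)\le\sum_l\int J_l\,d\nu_l.$$
Equality holds throughout. So $\nu_l=\mu_l$ by A2, and (7) follows from A3.

Now apply Theorem 4.2 with all $\delta_l=1$. A continuous function of the coordinates $l\ne j$ is uniformly within $o(1)$ of a $P$-measurable function. Hence $x_j$ is independent of the other coordinates under $\nu$. This holds for every $j$, so $\nu=\mu_0$. ∎

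### 5.2. The threshold theorem

Let $i\ne j$. We measure the error in estimating $\varphi_j(x_j(0))$ from node $i$ in three ways. Each is a mean squared error under $\mu$, divided by $\operatorname{Var}_\mu\varphi_j$.

- $R_{ij}(\delta,\mu)$ is the least error of $G(\Phi_i(x))$ over functions $G$ with Lipschitz constant at most $1/\delta$.
- $S_{ij}^m(\delta,\mu)$ is the least error of any estimator based on $Y_i(0),\dots,Y_i(m-1)$ at noise level $\delta$.
- $S_{ij}^\infty(\delta,\mu)$ is the least error of any estimator based on the whole record $(Y_i(t))_{t\in\mathbb Z}$ at noise level $\delta$.

The value $0$ means perfect recovery, and the value $1$ means no improvement on a constant guess.

**Theorem 5.4.** *Assume A1–A3 and (3), and let $\gamma\in\mathcal G_0$. For each $\eta>0$ there are $C,\varepsilon_0>0$ such that the following hold for all $|\varepsilon|\le\varepsilon_0$, $\mu\in\mathcal M_\varepsilon$, $i\ne j$, and $\delta>0$.*

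*(a) If $\delta\le w_{ij}/C$ and $\bar w_i\le w_{ij}/C$, then $R_{ij}\le\eta$ and $S_{ij}^\infty\le S^m_{ij}\le\eta$.*

*(b) If $\delta\ge Cw_{ij}$, then $R_{ij}\ge1-\eta$ and $S_{ij}^m\ge S_{ij}^\infty\ge1-\eta$.*

*Proof.* First, $\operatorname{Var}_{\mu_j}\varphi_j>0$. Otherwise the uncoupled map $\Phi_j$ would be constant on the support of $\mu_0$, contradicting (4) at $\varepsilon=0$. By Lemma 5.3, $\operatorname{Var}_\mu\varphi_j$ is bounded away from zero for small $|\varepsilon|$.

(a) Apply Theorem 3.1 with a small $\eta'$. By Lemma 5.3, $\mu(O)>1-\eta'$ for small $|\varepsilon|$. By (4), for $x,y\in O$,
$$|\varphi_j(x_j)-\varphi_j(y_j)|\le L\big(|\Phi_i(x)-\Phi_i(y)|+\bar w_i\big),\qquad L=C_1/w_{ij},$$
where $C_1$ depends on $\eta'$ but not on $\varepsilon$. Define
$$G(u)=\min\Big\{\max\varphi_j,\ \inf_{y\in O}\big(\varphi_j(y_j)+L|u-\Phi_i(y)|\big)\Big\}.$$
This function is $L$-Lipschitz and takes values in $[\min\varphi_j,\max\varphi_j]$. On $O$, the composition $G\circ\Phi_i$ is within $L\bar w_i$ of $\varphi_j$.

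Its mean squared error is therefore at most $(L\bar w_i)^2+4\eta'\|\varphi_j\|_\infty^2$. Evaluating $G$ on noisy readings adds at most $L\delta\sqrt m$ to the root mean squared error. Choose $\eta'$ small, and then $C/C_1$ large.

(b) If the claim fails, there are a pair $(i,j)$ and a sequence with $\varepsilon\to0$ and $w_{ij}\ll\delta$ along which $R_{ij}$ or $S^\infty_{ij}$ is less than $1-\eta$. By Lemma 5.3, Theorem 4.2 applies with $\delta_i=\delta$ and the other $\delta_l$ equal to $1$. So every $\mathcal Z$-measurable estimator has normalized error at least $1-o(1)$. In particular, $S_{ij}^\infty\to1$.

Moreover, $\Phi_i(x)$ is uniformly within $o(\delta)$ of a function of the $P$-itinerary. For every $(1/\delta)$-Lipschitz $G$, the estimator $G\circ\Phi_i$ is thus within $o(1)$ of a $\mathcal Z$-measurable one, uniformly in $G$. Hence $R_{ij}\to1$ as well, a contradiction. ∎

### 5.3. Algorithm

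Fix $\theta\in(1,2)$. The input is the noiseless scalar series of each node along one trajectory.

**Algorithm 1.**

1. For each $i$, form the delay vectors $\Phi_i(x(t))$ for $0\le t<N$.
2. For $i\ne j$ and $\delta>0$, minimize $N^{-1}\sum_t|G_t-\varphi_j(x_j(t))|^2$ over real numbers $G_t$ subject to $|G_s-G_t|\le|\Phi_i(x(s))-\Phi_i(x(t))|/\delta$.
3. Let $\hat\delta_{ij}$ be the supremum of the $\delta$ for which this minimum is at most half the sample variance of the series of $j$. Set $\hat\delta_{ij}=0$ if there is no such $\delta$.
4. Draw the edge $j\to i$ if $\hat\delta_{ij}>(\max_{k\neq l}\hat\delta_{kl})^\theta$.

**Theorem 5.5.** *Assume A1–A3 and (3). Let $\gamma\in\mathcal G_0$ and $1\le\theta'<\theta$. There are $C,\varepsilon_0>0$ such that, for each $|\varepsilon|\le\varepsilon_0$ and Lebesgue almost every $x(0)\in U$, the following hold as $N\to\infty$.*

1. *For all $i\neq j$, $\limsup\hat\delta_{ij}\le Cw_{ij}$. If $w_{ij}\ge C\bar w_i$, then also $\liminf\hat\delta_{ij}\ge w_{ij}/C$.*
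2. *Suppose that each $W_i$ contains the direct drivers of $i$, that $\varepsilon\ne0$, and that every nonzero strength is at least $|\varepsilon|^{\theta'}$. Then Algorithm 1 returns exactly $\mathcal{IG}$ for all large $N$.*

*Proof.* Real Lipschitz functions extend with the same constant. So the minimum in step 2, divided by the sample variance, is $R_{ij}(\delta,\cdot)$ evaluated at the empirical measure. It is nondecreasing in $\delta$.

For fixed $\delta$, we may restrict $G$ to take values in the range of $\varphi_j$, and the squared errors then form a bounded equicontinuous family. Hence $R_{ij}(\delta,\mu)$ is continuous in $\mu$ wherever the variance is positive. Part 1 now follows from Theorem 5.2 and Theorem 5.4 with $\eta=1/4$.

In part 2 we have $\bar w_i\le|\varepsilon|^2$. Edges of $\mathcal{IG}$ have $w_{ij}\ge|\varepsilon|^{\theta'}$, and all other pairs have $w_{ij}\le|\varepsilon|^2$. By part 1, the cutoff in step 4 is eventually within constant factors of $|\varepsilon|^\theta$. Since $\theta'<\theta<2$, it separates the two kinds of pair when $\varepsilon_0$ is small. ∎

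For part 2, the number of delays depends only on each node and its direct drivers. If instead every $W_i$ contains all nodes, then $\hat\delta_{ij}\to0$ exactly when there is no path from $j$ to $i$ in $\mathcal{IG}$. This recovers the transitive closure for arbitrary small strengths. If in addition all strengths equal a small $\varepsilon$, then for connected pairs $\log\hat\delta_{ij}/\log\varepsilon$ eventually rounds to the graph distance from $j$ to $i$.

## 6. Library length for convergent cross-mapping

In this section time is discrete, each $f_l$ is an Anosov diffeomorphism preserving Lebesgue measure, and $W_i$ contains all nodes. Then A1–A3 hold with $\mu_0=\mathrm{Leb}$. For small $|\varepsilon|$, the map $F_\varepsilon$ is Anosov, and its SRB measure $\mu_\varepsilon$ belongs to $\mathcal M_\varepsilon$.

Draw a target $x$ and a library $y^1,\dots,y^N$ independently from $\mu_\varepsilon$. This is the limiting law of points taken at random times from a long typical trajectory. Label the library so that the distances $r_p=|\Phi_i(y^p)-\Phi_i(x)|$ increase. For a fixed $k\ge1$, the CCM estimate [28] of $\varphi_j(x_j)$ is
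$$\hat\varphi_j=\frac{\sum_{p\le k}e^{-r_p/r_1}\varphi_j(y_j^p)}{\sum_{p\le k}e^{-r_p/r_1}}.$$
If $r_1=0$, use the nearest neighbor alone.

**Theorem 6.1.** *In this setting, let $\gamma\in\mathcal G_0$ and $i\neq j$. Let $\varepsilon\to0$ and $N\to\infty$ along a sequence with $w_{ij}>0$, and suppose that every nonzero strength is at least $|\varepsilon|^A$ for a fixed $A$. Put*
$$N_{ij}=\prod_l\max\Big(1,\frac{w_{il}}{w_{ij}}\Big)^{d_l}.$$

*(a) If $N\gg N_{ij}$, then $\mathbb E|\hat\varphi_j-\varphi_j(x_j)|^2\to0$.*

*(b) If $N\ll N_{ij}$, then $\operatorname{Cov}(\hat\varphi_j,\varphi_j(x_j))\to0$.*

*Proof.* We first compare $\mu_\varepsilon$ with volume. By the spectral gap for mixing Anosov maps and its stability under perturbation [12], there are $C$, $s$, and $\lambda<1$, independent of small $\varepsilon$, such that
$$\Big|\int\psi\circ F^t\,d\mathrm{Leb}-\int\psi\,d\mu_\varepsilon\Big|\le C\lambda^t\|\psi\|_{C^s}.$$
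For $\psi\ge0$, the first integral equals $e^{O(t|\varepsilon|)}\int\psi\,d\mathrm{Leb}$, because $|\det DF|=1+O(|\varepsilon|)$.

Fix $B>An$. Take $t$ to be a large multiple of $\log(1/|\varepsilon|)$, and use bump functions above and below the indicator of a box. It follows that $\mu_\varepsilon$ and Leb agree up to constant factors on all boxes whose sides are at least $|\varepsilon|^B$. Note that $|\varepsilon|^B\ll w_{ij}$.

By Lemma 5.3, we may restrict to targets $x$ in the set $O$ of Theorem 3.1, at the cost of an arbitrarily small probability. For such $x$, and for $r$ at least a fixed multiple of $w_{ij}$, inequality (4) gives
$$\mu_\varepsilon\{y:|\Phi_i(y)-\Phi_i(x)|\le r\}\asymp\Omega(r):=\prod_l\min(1,r/w_{il})^{d_l}.\tag{13}$$
Here $\asymp$ means equality up to constant factors, and a factor with $w_{il}=0$ is read as $1$. We have $\Omega(w_{ij})=1/N_{ij}$. Also, $K\Omega(r)\le\Omega(Kr)\le K^d\Omega(r)$ whenever $K\ge1$ and $Kr\le1$.

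(a) For fixed $c>0$, the expected number of library points within $cw_{ij}$ of the target tends to infinity. So $r_k\le cw_{ij}$ with probability tending to one. By (4), all $k$ neighbors then satisfy $|y_j^p-x_j|\le Cc$. Let $c\to0$.

(b) Define $r_*$ by $N\Omega(r_*)=1$. Then $w_{ij}\ll r_*\ll1$. By (13), the event
$$r_*/K\le r_1\le r_{k+1}\le Kr_*\tag{14}$$
has probability close to one when $K$ is large. Fix such a $K$.

We next exclude near ties. For fixed $\tau\in(0,1)$ and any $r\le Kr_*$, we claim that eventually
$$\mu_\varepsilon\big\{y:\big||\Phi_i(y)-\Phi_i(x)|-r\big|\le\tau r_*\big\}\le C_K\sqrt\tau\,\Omega(r_*).\tag{15}$$
Cover this shell by grid cubes of side about $|\varepsilon|^B$. This reduces (15) to the same bound for the volume of the shell with $2\tau$ in place of $\tau$.

By (4), that shell lies in a box about $x$ of volume at most $C_K\Omega(r_*)$, whose sides in $M_i$ are $C_Kr_*$. Slice the box by segments in the first coordinate direction of $M_i$. On each segment, parameterized by $s$,
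$$\Phi_i(y)-\Phi_i(x)=z+sv+o(r_*)$$
for some vector $z$, where $v$ is the corresponding derivative of the uncoupled delay map at $x_i$. By (4) at $\varepsilon=0$, we have $|v|\ge1/C$.

On the shell, the quadratic $|z+sv|^2$ is confined to an interval of length $C_K\tau r_*^2$. So $s$ is confined to a set of length $C_K\sqrt\tau\,r_*$. Fubini's theorem gives (15).

Sum over pairs of library points, using (13) and (15). The probability that (14) holds and $r_{k+1}-r_k\le\tau r_*$ is at most $C_K\sqrt\tau$. When (14) holds and this gap exceeds $\tau r_*$, moving the query point $\Phi_i(x)$ by $o(r_*)$ preserves the set of $k$ neighbors and changes their weights by $o(1)$.

Now apply Theorem 4.2 with $\delta_i=r_*$ and the other $\delta_l$ equal to $1$. The query point is within $o(r_*)$ of a $\mathcal Z$-measurable one. Hence $\hat\varphi_j$ differs by $o(1)$ in probability from a bounded function of $\mathcal Z$ and the library. The library is independent of the target, so by Theorem 4.2 the covariance of that function with $\varphi_j(x_j)$ tends to zero. ∎

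Suppose that all strengths equal $\varepsilon$. A driver at distance $q$ then needs a library of order $\varepsilon^{-\beta_q}$, where
$$\beta_q=\sum_ld_l\max\big(0,\,q-\operatorname{dist}(l,i)\big).$$
These exponents increase strictly with $q$, and $\beta_1=d_i$. With $N\approx\varepsilon^{-\beta}$ and $\beta_q<\beta<\beta_{q+1}$, CCM from node $i$ recovers exactly the drivers within distance $q$. Along a chain of two-dimensional nodes, the successive lengths are $\varepsilon^{-2},\varepsilon^{-6},\varepsilon^{-12},\dots$

## 7. Discussion

For the weakly coupled networks studied here, cross mapping measures the path weights $w_{ij}$. Resolution $\delta$ displays the pairs with $w_{ij}\gg\delta$ and hides those with $w_{ij}\ll\delta$. The transitive closure of [10] is the last graph in this family. When the strengths are of similar order, the interaction graph is an earlier one. A longer library or a better instrument can therefore make a yes-or-no test less informative about direct links. The scale at which each link appears retains that information.

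The results have several limits.

- The constants and the admissible coupling size depend on the whole network, and our compactness arguments do not make them explicit.
- Theorem 5.5 gives no bound on the length of the trajectory.
- The nodes are chaotic subsystems, and we do not resolve their internal structure.
- An edge that is weaker than an indirect path between the same nodes does not affect any path weight, so the orders of the thresholds do not reveal it.

It remains open whether Theorem 5.4 holds uniformly over networks of bounded degree, and what replaces $N_{ij}$ for dissipative nodes.

## Appendix A. Proofs for section 3

*Proof of Lemma 3.4.* There are finitely many choices of $(V_0,V_1,E')$, so we fix one. The remaining parameters $z=((v_l(0)),(y_l),(a_{lj}))$ range over a manifold whose dimension is less than $m$, by (3). We show that a silent cascade satisfies $m$ independent equations, selected from a finite list.

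*Choice of the equations.* Consider a silent cascade. Among the nodes active at time $0$, choose one that has no other such node upstream of it in $E'$. All its inputs in (5) vanish identically. The isolated dynamics is invertible, so this node is active at all times. Call it $j_k$, and choose a path $j_k\to\dots\to j_0=i$ in $E'$. The nodes $j_p$ with $p<k$ belong to $V_0$.

For each $\tau\in\{0,\dots,m-1\}$, let $r$ be the least index with $0\le r\le\min(k,\tau)$ such that $j_r$ is active at time $\tau-r$. We assign one equation to $\tau$, writing $v^1$ for the first component of $v$.

(i) If $r=0$, take $\Delta_i[\varphi_i](\tau)=0$.

(ii) If $r\ge1$, take $v^1_{j_{r-1}}(\tau-r+1)=0$.

(iii) If there is no such $r$, then $\tau<k$. Take $v^1_{j_\tau}(0)=0$.

All these equations hold for our cascade. They are distinct, because an equation for $v_{j_p}(t)$ can arise only from $\tau=p+t$. Order those of types (ii) and (iii) by decreasing $p$, and for each $p$ by increasing time. Place those of type (i) last.

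*Independence.* For each equation we give a variation of $(z,\gamma)$ that changes its left side to first order and leaves all earlier equations unchanged.

For type (iii), vary $v^1_{j_\tau}(0)$. By acyclicity, this does not affect the nodes upstream of $j_\tau$.

For type (ii), write $j=j_r$, $l=j_{r-1}$, and $t=\tau-r$. Since $j$ is active at time $t$, there is a smooth $\psi$ with $\Delta_j[\psi](t)>0$. Vary $g_{lj}$ by $\chi(x_l)\psi(x_j)e$, where $\chi\ge0$ is a bump function and $e\in\mathbb R^{d_l}$. The orbit segment of $x_l$ over $[0,m]$ is injective, which permits the following choices.

- For maps, let $\chi$ equal $1$ at $x_l(t)$ and vanish at the other points of the segment. Let $e$ be the first basis vector.
- For flows, let $\chi(x_l(s))$ be nonzero somewhere, and supported in a short interval $t<s<t+\sigma$ on which $\Delta_j[\psi]>0$. Choose $e$ so that its transport by the linearized flow from any such time $s$ to time $t+1$ has positive first component.

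By acyclicity, the nodes upstream of $l$ are unaffected. By variation of constants in (5), $v_l$ is unchanged up to time $t$, while $v_l^1(t+1)$ has positive derivative.

For type (i), vary $\varphi_i$. This affects only equations of type (i), so it suffices to show that the relevant functionals $\varphi\mapsto\Delta_i[\varphi](\tau)$ are linearly independent.

If $i\in V_0$, these are nonzero directional derivatives at distinct points, so they are independent. If $i\in V_1$, they are $\varphi(T_i^\tau y_i)-\varphi(T_i^\tau x_i)$ with $y_i\ne x_i$. When $y_i$ is not on the $T_i$-orbit of $x_i$, independence follows by using bumps at the points $T_i^\tau x_i$. Otherwise $y_i=T_i^sx_i$ for an integer $s\ne0$. In a nontrivial linear relation, the evaluation at the latest point of the orbit that occurs could not cancel. So they are independent in this case too.

The chosen variations give a triangular matrix with nonzero diagonal. Thus the $m$ equations have surjective derivative in $(z,\gamma)$ at our cascade.

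*Dimension count.* Fix one of the finitely many possible systems of $m$ equations. Evaluate it at $\gamma+\zeta$, and write it as $\Psi(z,\zeta)=0$. Let $Z_p$ be the set of solutions at which the derivative with respect to $(z,\zeta_1,\dots,\zeta_p)$ is surjective. The $e_p$ are dense, so every silent cascade lies in some $Z_p$ for some system.

The set $Z_p$ is $\sigma$-compact, so its projection to the coefficients is measurable. Fix $\zeta_{p+1},\zeta_{p+2},\dots$. The corresponding slice of $Z_p$ lies in a smooth manifold of dimension $\dim z+p-m<p$. Its projection to $(\zeta_1,\dots,\zeta_p)$ is therefore Lebesgue null. Fubini's theorem and a countable union complete the proof. ∎
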